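# Spherical-radial decomposition with interior ray origins: the optimal dimension for infinite-dimensional Gaussian measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid spherical-radial decomposition of Wang and Stadler estimates probability functions of Gaussian fields without truncation bias, but its rays may start near or outside the boundary of the feasible set. We show that this gives its gradient estimator infinite variance, and we ask whether the ray origins can be confined to a prescribed convex set $D$. This requires writing the Gaussian measure $\gamma$ exactly as a mixture of Gaussians of dimension at most $K$ with centers in $D$. We determine the least such $K$ in every separable Banach space, up to universal constants and a dilation of $D$ that cannot be omitted. For symmetric $D$, it is the doubling exponent $\log_2(\gamma(2D)/\gamma(D))$. The resulting estimator is unbiased, has uniformly Lipschitz sample functions, and is logarithmically efficient for rare failures. For fractional Brownian motion in the supremum norm, it confines all origins using fewer dimensions than any fixed subspace needs to confine half of them.

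## 1. Introduction

This paper concerns the probability functions
$$
\varphi(u)=\mathbb P\big(g(u,\xi)\le 0\big)
$$
of chance-constrained optimization. Here $u$ is the decision variable, $\xi$ is a centered Gaussian random field with law $\gamma$, and $g(u,\cdot)$ is convex.

In finite dimensions, the spherical-radial decomposition (SRD) estimates $\varphi$ by integrating exactly along random rays issuing from the mean. If the mean is strictly feasible, every ray that leaves the feasible set does so once and transversally. This is the source of the good behavior of SRD gradients [1, 2].

Wang and Stadler [18] extended the method to infinite dimensions. Their hybrid method, hiSRD, applies the SRD to $K$ fixed modes and uses a sample of the remaining modes as the ray origin. It is unbiased, but the origin need no longer be feasible. We study the following question:

> Can an unbiased SRD in infinite dimensions keep all its ray origins in a prescribed neighborhood of the mean? If so, how many radial dimensions does it need?

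### 1.1. Approach

A nonzero Gaussian remainder is unbounded, so no fixed subspace will do. We therefore let the subspace be random and look for representations
$$
\xi\overset{d}{=}z+L\zeta,\qquad z\in D\ \text{ almost surely},\tag{1.1}
$$
where $\zeta\sim\mathcal N(0,I_K)$ is independent of the random pair $(z,L)$. Given $(z,L)$, the ordinary $K$-dimensional SRD applies. We call the least possible $K$ the *radial dimension* $\kappa(D)$. For a symmetric closed convex neighborhood $D$ of zero, our main result, Theorem 3.2, gives
$$
\frac12\log_2\frac{\gamma(4D)}{\gamma(2D)}\ \le\ \kappa(D)\ \le\ 1+4\log_2\frac{\gamma(D/2)}{\gamma(D/4)} .
$$
No assumption is made on the covariance or on the regularity of the small ball probabilities. The theorem also characterizes $\kappa$ for nonsymmetric convex sets.

The upper bound comes from two coupled random walks. The first gradually reveals a Gaussian vector. The second is a dilated conditional expectation of that vector's projection onto $D$. Each walk may use up at most the identity matrix as covariance. When they can no longer move together, a dimension count bounds the number of directions left in the second walk by one plus the number exhausted in the first. A conserved quantity bounds the latter number on every path.

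### 1.2. Related literature

Gradient formulas for the SRD are due to van Ackooij and Henrion [1, 2], and the method is applied to truncated random fields in [10]. The paper [18] proves almost sure differentiability of the hybrid estimator, but does not bound the moments of its gradient. If one fixed direction is transversal to all constraints, preintegration along it is an alternative [8]. We need no such direction.

Our construction is a form of Eldan's stochastic localization [6]. The closest precedent is due to Klartag [11], who wrote the Gaussian measure on $\mathbb C^n$ as a mixture of $k$-dimensional Gaussians centered on a regular fiber through zero of a holomorphic map to $\mathbb C^k$. His argument relies on the absence of Itô terms for holomorphic functions, and his Remark 3.5 asks for a version for real submanifolds. We treat real convex sets, by a different mechanism.

We borrow two further ideas. Eldan, Koehler and Zeitouni [7] conserve one test function during localization at the cost of one dimension. Applied to the remainder of a truncation, their device already makes $\kappa(D)$ finite. The resulting bound is sharp in Hilbert norms (Section 3.5), but it has the size of the truncation dimension, which is too large in the supremum norm (Section 6). Walking orthogonally to exhausted directions is the idea behind the edge walk of Lovett and Meka [14].

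In finite dimensions, the quantity $\mathbb E\operatorname{dist}(\xi,D)^2$ used below is Courtade's *Gaussian codimension* [5]. For cones it is the statistical dimension of the polar cone [3]. Courtade proves that it is subadditive under intersections of symmetric sets and is at most $2\log(1/\gamma(D))$. We show that, up to constants and dilation, it is the dimension of the components in an exact decomposition of $\gamma$.

Approximation of Gaussian fields by fixed subspaces is studied by Li and Linde [13] and by Kühn and Linde [12]. Mourtada [16] gives a general metric characterization of small ball probabilities, which can be inserted into our upper bound. We are not aware of earlier work on $\kappa(D)$ for convex sets.

### 1.3. Contributions and limitations

The contributions are as follows. (1) We prove that the hiSRD gradient has infinite variance for generic polyhedral constraints and every $K\ge2$. (2) We characterize the radial dimension of every closed convex set containing zero, and determine it to within one for Hilbert balls. (3) We obtain an unbiased estimator with bounded gradients that is logarithmically efficient for rare failures. (4) We give an explicit modification of hiSRD that keeps every origin in $D$.

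There are also limitations. (1) The result of optimal dimension is an existence theorem, and we do not bound the cost of sampling from it. The explicit sampler has a random dimension that need not be optimal. (2) We treat Gaussian fields and convex constraints only. (3) We report no numerical experiments.

### 1.4. Examples

The following examples are worked out in Sections 5 and 6.

**Example 1.1 (PDE optimal control).** In [10, 18], the state solves a Poisson problem on the unit square with random Neumann data on the side $x_1=0$. Its random part is
$$
\xi(x)=\sum_{k\ge1}\zeta_k\,\frac{2\sqrt2}{(k\pi)^2}\,\frac{\sinh(k\pi(1-x_1))}{\cosh(k\pi)}\,\sin(k\pi x_2),\tag{1.2}
$$
with independent standard normal $\zeta_k$. The state must satisfy pointwise bounds, so the natural choice of $D$ is a ball in the supremum norm.

**Example 1.2 (Gaussian processes).** Pointwise bounds on a Gaussian process on $[0,1]$ lead to the same choice. We consider fractional Brownian motion and the squared exponential kernel used for regression in [18].

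### 1.5. Notation

The field $\xi$ takes values in a separable Banach space $(E,\|\cdot\|)$ with closed unit ball $B$. We assume without loss of generality that $E\ne\{0\}$ is the support of $\gamma$. The Cameron–Martin space is $(H,|\cdot|)$, with closed unit ball $B_H$. Euclidean norms are also written $|\cdot|$, and $\operatorname{dist}_E$, $\operatorname{dist}_H$ denote distances in the two norms. For $\ell\in E^*$, set $\sigma(\ell)^2=\mathbb E\,\ell(\xi)^2$.

We use the following standard facts [4]. The space $H$ is dense in $E$, and $B_H$ is compact in $E$. For $h\in E$, one has $|h|=\sup\{\ell(h):\sigma(\ell)\le1\}$, which is finite exactly on $H$. Every orthonormal basis $(\phi_k)$ of $H$ gives an expansion $\xi=\sum_k\zeta_k\phi_k$, convergent almost surely and in $L^2$, whose coefficients are independent standard normal functions of $\xi$.

Finally, $\gamma_n=\mathcal N(0,I_n)$, and $F_K$, $f_K$ are the distribution function and density of the $\chi_K$ law.

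## 2. Ray origins and the variance of the gradient

### 2.1. Review of the hybrid decomposition

Let $L_Ka=\sum_{k\le K}a_k\phi_k$ and $z=\sum_{k>K}\zeta_k\phi_k$. The support of $z$ is a closed subspace $E_R$. With an independent $v$, uniform on $\mathbb S^{K-1}$, one sample of hiSRD is
$$
\tilde\varphi(u)=\int_0^\infty \mathbf 1\{g(u,z+rL_Kv)\le0\}\,f_K(r)\,dr .
$$

### 2.2. Degeneration of the gradient estimator

A ray that starts close to a face and runs almost parallel to it has a length that is very sensitive to $u$. Such rays are frequent enough to make the second moment of the gradient infinite.

**Proposition 2.1.** *Let $K\ge2$ and $g(u,x)=\max_{j\le M}(\ell_j(x)-\beta_j(u))$, with $\ell_j\in E^*$ and $\beta_j\in C^1(\mathbb R^m)$. Fix $u$, and suppose that $\beta_j(u)>0$, $\nabla\beta_j(u)\ne0$ and $\ell_j\circ L_K\ne0$ for all $j$. Suppose also that the restrictions of $\ell_j/\beta_j(u)$ to $E_R$ are nonzero and pairwise distinct. Then, for some $c>0$ and all large $t$,*
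$$
\mathbb P\big(\nabla\tilde\varphi(u)\text{ exists and }|\nabla\tilde\varphi(u)|>t\big)\ge c\,t^{-2}.
$$
*In particular, the gradient has infinite second moment.*

*Proof.* Rescale the constraints so that $\beta_j(u)=1$. Choose $y\in E_R$ at which the numbers $\ell_j(y)$ are nonzero and distinct. After multiplying $y$ by a scalar and relabeling, $\ell_1(y)=1$ and $\ell_j(y)<1$ for $j\neq1$.

By Gaussian regression, $z=z'+\ell_1(z)e$ with $e$ deterministic and $z'$ independent of $\ell_1(z)$. The point $y-e$ lies in the support of $z'$. Put $s=1-\ell_1(z)$ and $\theta=\ell_1(L_Kv)$. The variables $z',s,\theta$ are independent. Both $s$ and $\theta$ have densities bounded below near zero, where for $\theta$ we use $K\ge2$.

Since $z-y=z'-(y-e)-se$, there is $r_0>0$ such that $\ell_j(z+rL_Kv)<1$ for all $j\ne1$ whenever $\|z'-(y-e)\|\le r_0$ and $s,r\in[0,r_0]$. For small $\tau\in(0,1)$, consider the event
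$$
\|z'-(y-e)\|\le r_0,\qquad 0<\theta<\tau,\qquad r_0\theta/2<s<r_0\theta .
$$
Its probability is at least $c_1\int_0^\tau\theta\,d\theta=c_1\tau^2/2$.

On this event, and for $u'$ near $u$, the ray starts inside the feasible set and exits through the first face, at distance $(\beta_1(u')-\ell_1(z))/\theta$. Hence
$$
\nabla\tilde\varphi(u)=\frac{f_K(s/\theta)}{\theta}\,\nabla\beta_1(u).
$$
As $s/\theta\in(r_0/2,r_0)$, this vector has norm greater than $c_2/\tau$. Take $\tau=c_2/t$. ∎

The hypotheses already hold for a single half-space that depends on both the retained and the remaining modes. The constant $c$ can be very small when the remainder is small, so the effect need not show in experiments such as those of [18].

## 3. Decompositions with interior origins

We now define the radial dimension and state the main theorem. We then prove the lower bounds and the upper bounds, and discuss sharpness.

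### 3.1. Definition and main result

Throughout, $D\subset E$ is closed and convex, and $0\in D$.

**Definition 3.1.** A *$K$-dimensional decomposition with origins in $D$* consists of a random $z\in D$ and a random linear map $L:\mathbb R^K\to E$, not necessarily injective, satisfying (1.1). The least such $K\ge0$ is $\kappa(D)$, and $\kappa(D)=\infty$ if there is none.

We compare $\kappa(D)$ with two quantities. The first is the cost of moving $\xi$ into $D$ without changing its mean:
$$
\Delta(D)=\inf\big\{\mathbb E|R(\xi)|^2:\ R\in L^2(\gamma;H),\ \ \mathbb ER(\xi)=0,\ \ \xi-R(\xi)\in D\text{ a.s.}\big\}.\tag{3.1}
$$
The second, defined when zero is an interior point of $D$, is the doubling exponent
$$
d(D)=\log_2\frac{\gamma(2D)}{\gamma(D)} .
$$

**Theorem 3.2.**

*(a) For every $\lambda>1$,*
$$
\Delta(D)\le\kappa(D),\qquad \kappa(\lambda D)\le1+\Big(\frac{\lambda}{\lambda-1}\Big)^2\Delta(D).
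$$

*(b) If $D$ is symmetric and has nonempty interior, then $\Delta(D)=\mathbb E\operatorname{dist}_H(\xi,D)^2$ and*
$$
\tfrac12\,d(2D)\le\kappa(D)\le1+4\,d(D/4).
$$

In particular, every closed convex neighborhood of zero has finite radial dimension, and
$$
\kappa(\varepsilon B)\le1+4\log_2\frac1{\gamma(\varepsilon B/4)}.\tag{3.2}
$$

### 3.2. Lower bounds

We first show that no component of a decomposition can be wider than $\gamma$.

**Lemma 3.3.** *In any decomposition, $L$ is almost surely a contraction from $\mathbb R^K$ to $H$.*

*Proof.* For $\ell\in E^*$ and $t>0$, computing $\mathbb E\cosh(t\ell(\xi))$ from (1.1) gives
$$
e^{t^2\sigma(\ell)^2/2}=\mathbb E\big[\cosh(t\ell(z))\,e^{t^2|L^*\ell|^2/2}\big]\ge\mathbb E\,e^{t^2|L^*\ell|^2/2}.
$$
Letting $t\to\infty$ shows that $|L^*\ell|\le\sigma(\ell)$ almost surely. Both sides are weak\* continuous on the dual unit ball, which is weak\* compact and metrizable. So almost surely the inequality holds for all $\ell$ at once. Then $\ell(La)\le\sigma(\ell)|a|$ for all $\ell$ and $a$, which means $|La|\le|a|$. ∎

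**Proposition 3.4.** *If $K=\kappa(D)<\infty$, then $\Delta(D)\le K$ and*
$$
\gamma(tD)\le(t-1)^K\gamma(2D)\qquad\text{for all }t\ge2.\tag{3.3}
$$

*Proof.* Let $X=z+L\zeta$ and $R(X)=\mathbb E[L\zeta\mid X]$. Then $R$ is centered and $X-R(X)=\mathbb E[z\mid X]\in D$. By Lemma 3.3, $\mathbb E|R(X)|^2\le\mathbb E|L\zeta|^2\le K$.

For (3.3), fix $(z,L)$ and put $\theta=1/(t-1)$ and $A=\{a\in\mathbb R^K:z+La\in tD\}$. For $a\in A$, convexity gives
$$
z+\theta La=(1-\theta)z+\theta(z+La)\in(1-\theta+\theta t)D=2D .
$$
The Gaussian density decreases radially, so $\gamma_K(\theta A)\ge\theta^K\gamma_K(A)$. Averaging over $(z,L)$ proves (3.3). ∎

### 3.3. The upper bound

We work first in $\mathbb R^n$. For a matrix $\Gamma\succeq0$, write $P_\Gamma h(b)=\mathbb E\,h(b+\Gamma^{1/2}\zeta)$ with $\zeta\sim\gamma_n$. Let $C_b^3$ denote the $C^3$ functions that are bounded together with their derivatives up to order three.

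Let $s_0,s_1,\dots$ be independent uniform signs. An *$\eta$-walk* is a sequence
$$
b_0=0,\quad\Gamma_0=I,\qquad b_{i+1}=b_i+s_ia_i,\quad\Gamma_{i+1}=\Gamma_i-a_ia_i^T\succeq0\qquad(0\le i<T),
$$
where $T$ is deterministic, $a_i$ is a function of $s_0,\dots,s_{i-1}$, and $|a_i|\le\eta$. Taking traces gives $\sum_i|a_i|^2\le n$.

The next lemma is a pathwise substitute for Itô's formula.

**Lemma 3.5.** *For $h\in C_b^3$ there is a constant $C_h$ such that, on every path of every $\eta$-walk,*
$$
\Big|P_{\Gamma_T}h(b_T)-\int h\,d\gamma_n-\sum_{i<T}s_i\,\nabla P_{\Gamma_i}h(b_i)\,a_i\Big|\le C_h\,n\,\eta.\tag{3.4}
$$
*The laws of $(b_T,\Gamma_T)$ form a tight family. Every limit $(b,\Gamma)$ as $\eta\to0$ satisfies $b+\Gamma^{1/2}\zeta\sim\gamma_n$, where $\zeta\sim\gamma_n$ is independent of $(b,\Gamma)$.*

*Proof.* Fix a step and let $k(t)=P_{\Gamma_{i+1}}h(b_i+ta_i)$. Then $|k'''|\le C|a_i|^3$, with $C$ depending only on $h$. For a standard normal variable $G$, Taylor's formula gives
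$$
\begin{aligned}
P_{\Gamma_{i+1}}h(b_{i+1})&=k(s_i)=k(0)+s_ik'(0)+\tfrac12k''(0)+O(|a_i|^3),\\
P_{\Gamma_i}h(b_i)&=\mathbb Ek(G)=k(0)+\tfrac12k''(0)+O(|a_i|^3),\\
\nabla P_{\Gamma_i}h(b_i)\,a_i&=\mathbb Ek'(G)=k'(0)+O(|a_i|^3).
\end{aligned}
$$
Subtract the second line and $s_i$ times the third from the first, and sum over $i$. Since $\sum_i|a_i|^3\le n\eta$, this proves (3.4).

Tightness follows from $\mathbb E|b_T|^2\le n$ and $0\preceq\Gamma_T\preceq I$. The sum in (3.4) has mean zero, and $P_\Gamma h(b)$ is bounded and continuous in $(b,\Gamma)$. So any limit satisfies $\mathbb EP_\Gamma h(b)=\int h\,d\gamma_n$ for all $h\in C_b^3$. These functions determine the law. ∎

The following proposition is the main step. Its rank bound holds almost surely and does not depend on $n$ or on the derivatives of $R$.

**Proposition 3.6.** *Let $\lambda>1$, and let $R\in C_b^3(\mathbb R^n;\mathbb R^n)$ satisfy $\int R\,d\gamma_n=0$ and $\int|R|^2d\gamma_n\le w$. Put*
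$$
K=1+\Big\lfloor\frac{w}{(1-1/\lambda)^2}\Big\rfloor .
$$
*There is a random pair $(z,\Sigma)$ with $0\preceq\Sigma\preceq I$ and $\operatorname{rank}\Sigma\le K$ such that $z+\Sigma^{1/2}\zeta\sim\gamma_n$ for an independent $\zeta\sim\gamma_n$, and*
$$
\mathbb E\,\psi(z/\lambda)\le\int\psi(x-R(x))\,d\gamma_n(x)\qquad\text{for every convex Lipschitz }\psi.\tag{3.5}
$$

*Proof.* Fix a small $\eta>0$. The constants in $O(\eta)$ below depend on $n$ and $R$, but not on the path.

*Step 1: two coupled walks.* Start from $b_0=z_0=r_0=0$ and $\Gamma_0=\Sigma_0=I$. At step $i$, define the Jacobian matrix and the row vector
$$
J_i=\nabla P_{\Gamma_i}R(b_i),\qquad q_i=\nabla P_{\Gamma_i}(|R|^2)(b_i).
$$
Call $a\in\mathbb R^n$ *admissible* if $|a|=\eta$ and, with $c=J_ia$ and $e=\lambda(a-c)$,
$$
aa^T\preceq\Gamma_i,\qquad ee^T\preceq\Sigma_i,\qquad q_ia=2\,r_i\cdot c.\tag{3.6}
$$
Let $a_i$ be an admissible vector if there is one, and $a_i=0$ otherwise. With the corresponding $c_i$ and $e_i$, set
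$$
\begin{aligned}
b_{i+1}&=b_i+s_ia_i,&\Gamma_{i+1}&=\Gamma_i-a_ia_i^T,\\
z_{i+1}&=z_i+s_ie_i,&\Sigma_{i+1}&=\Sigma_i-e_ie_i^T,\\
r_{i+1}&=r_i+s_ic_i .
\end{aligned}
$$
Note that $z_i=\lambda(b_i-r_i)$.

Each nonzero step lowers $\operatorname{tr}\Gamma_i$ by $\eta^2$. So at time $T=\lceil n/\eta^2\rceil$ no admissible vector exists, on any path. Only finitely many choices have been made, so measurability is automatic. The pair $(b_i,\Gamma_i)$ is an $\eta$-walk. The pair $(z_i,\Sigma_i)$ is a $C_0\eta$-walk, where $C_0=\lambda(1+\sup\|\nabla R\|_{\rm op})$.

*Step 2: a pathwise bound on $\sum_i|c_i|^2$.* Apply (3.4) to the components of $R$ and to $|R|^2$:
$$
P_{\Gamma_T}R(b_T)=r_T+O(\eta),\qquad P_{\Gamma_T}(|R|^2)(b_T)\le w+\sum_is_iq_ia_i+O(\eta).\tag{3.7}
$$
By the last condition in (3.6),
$$
\sum_is_iq_ia_i=\sum_i2s_i\,r_i\cdot c_i=|r_T|^2-\sum_i|c_i|^2.
$$
Jensen's inequality, the first relation in (3.7) and the boundedness of $R$ give $P_{\Gamma_T}(|R|^2)(b_T)\ge|r_T|^2-O(\eta)$. Therefore, on every path,
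$$
\sum_i|c_i|^2\le w+O(\eta).\tag{3.8}
$$

*Step 3: the first walk exhausts few directions.* Let $V$ be spanned by the eigenvectors of $\Gamma_T$ with eigenvalue less than $\eta^2$. For a unit vector $x\in V$,
$$
\sum_i(x\cdot a_i)^2=1-x^T\Gamma_Tx\ge1-\eta^2,\qquad\sum_i(x\cdot e_i)^2=1-x^T\Sigma_Tx\le1 .
$$
Since $c_i=a_i-e_i/\lambda$, the triangle inequality in $\ell^2$ gives
$$
\Big(\sum_i(x\cdot c_i)^2\Big)^{1/2}\ge\sqrt{1-\eta^2}-1/\lambda>0 .
$$
Square this, sum over an orthonormal basis of $V$, and use (3.8):
$$
\big(\sqrt{1-\eta^2}-1/\lambda\big)^2\dim V\le w+O(\eta).
$$
Because $\dim V$ is an integer, for all sufficiently small $\eta$ we have $\dim V\le K-1$ on every path.

*Step 4: the second walk exhausts all but $K$ directions.* Let $V'$ be spanned by the eigenvectors of $\Sigma_T$ with eigenvalue less than $C_0^2\eta^2$. Consider the homogeneous linear system
$$
a\perp V,\qquad (I-J_T)a\perp V',\qquad q_Ta=2\,r_T\cdot J_Ta .
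$$
A nonzero solution, scaled to length $\eta$, would be admissible. Indeed, writing $\Pi$ for orthogonal projections,
$$
aa^T\preceq\eta^2\Pi_{V^\perp}\preceq\Gamma_T,\qquad ee^T\preceq C_0^2\eta^2\Pi_{V'^\perp}\preceq\Sigma_T .
$$
So the system has only the zero solution, which forces $\dim V+\dim V'+1\ge n$. By Step 3, $\Sigma_T$ has at most $K$ eigenvalues that are at least $C_0^2\eta^2$.

*Step 5: the limit.* Let $(b,\Gamma,z,\Sigma)$ be a subsequential limit in law of $(b_T,\Gamma_T,z_T,\Sigma_T)$ as $\eta\to0$. Step 4 and the continuity of eigenvalues give $\operatorname{rank}\Sigma\le K$. By Lemma 3.5, both $z+\Sigma^{1/2}\zeta$ and $X=b+\Gamma^{1/2}\zeta$ have law $\gamma_n$. Finally, $z_T=\lambda(b_T-r_T)$ and (3.7) yield
$$
z/\lambda=b-P_\Gamma R(b)=\mathbb E[X-R(X)\mid b,\Gamma].
$$
Jensen's inequality now gives (3.5). ∎

To pass to infinite dimensions, we use the compactness of $B_H$.

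**Lemma 3.7.** *Let $(z_m,L_m)$ be random pairs, independent of $\zeta\sim\gamma_K$, such that the $K$ columns of $L_m$ lie in $B_H$. If $z_m+L_m\zeta\to\xi$ in law and $\mathbb E\operatorname{dist}_E(z_m,D)\to0$, then $\kappa(D)\le K$.*

*Proof.* The $L_m$ take values in the compact set $B_H^K$, so $L_m\zeta$ is tight. Hence $z_m=(z_m+L_m\zeta)-L_m\zeta$ is tight. By Prokhorov's theorem, a subsequence of $(z_m,L_m)$ converges in law to some $(z,L)$. Then $z\in D$ almost surely. By independence and the continuous mapping theorem, $z+L\zeta\sim\gamma$. ∎

*Proof of Theorem 3.2(a).* The first inequality is part of Proposition 3.4. For the second, assume $\Delta(D)<\infty$. Choose $w>\Delta(D)$ so that $w$ and $\Delta(D)$ give the same integer $K$ in Proposition 3.6. Choose $R$ as in (3.1) with $\mathbb E|R|^2<w$.

Smooth cylindrical maps are dense in $L^2(\gamma;H)$. After subtracting their means, we obtain centered maps $R_m\to R$ with $\mathbb E|R_m|^2\le w$. Here $R_m$ is a $C_b^3$ function of $\zeta_1,\dots,\zeta_{n_m}$ with values in $\operatorname{span}(\phi_1,\dots,\phi_{n_m})$, and $n_m\to\dim H$. Identify this span with $\mathbb R^{n_m}$, and put $\xi_m=\sum_{k\le n_m}\zeta_k\phi_k$.

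Proposition 3.6 provides $(z_m,\Sigma_m)$. Factor $\Sigma_m=L_mL_m^T$ measurably, with $K$ columns. These lie in $B_H$ because $\Sigma_m\preceq I$, and $z_m+L_m\zeta$ has the law of $\xi_m$. Apply (3.5) to $\psi=\operatorname{dist}_E(\cdot,D)$. Since $\xi-R\in D$,
$$
\mathbb E\operatorname{dist}_E(z_m/\lambda,D)\le\mathbb E\|\xi_m-\xi\|+\mathbb E\|R_m-R\|\longrightarrow0 .
$$
Lemma 3.7, applied to $\lambda D$, gives $\kappa(\lambda D)\le K$. ∎

### 3.4. Symmetric sets and the doubling exponent

We use the following case of Hargé's inequality [9]. If $Q\subset\mathbb R^n$ is symmetric and convex with $\gamma_n(Q)>0$, and $\psi$ is convex, then $\mathbb E[\psi(\zeta)\mid\zeta\in Q]\le\mathbb E\psi(\zeta)$ for $\zeta\sim\gamma_n$.

**Lemma 3.8.** *For such a set $Q$,*
$$
\mathbb E\operatorname{dist}(\zeta,2Q)^2\le\log_2\frac{\gamma_n(2Q)}{\gamma_n(Q)}.
$$

*Proof.* The function
$$
\psi(x)=|x|^2-\operatorname{dist}(x,tQ)^2=\sup_{y\in tQ}\big(2x\cdot y-|y|^2\big)
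$$
is convex and equals $|x|^2$ on $tQ$. Differentiate $\gamma_n(tQ)=(2\pi)^{-n/2}t^n\int_Qe^{-t^2|x|^2/2}dx$ and apply Hargé's inequality:
$$
t\frac{d}{dt}\log\gamma_n(tQ)=n-\mathbb E\big[|\zeta|^2\mid\zeta\in tQ\big]\ge\mathbb E\operatorname{dist}(\zeta,tQ)^2 .
$$
The right side is nonincreasing in $t$. Integrate against $dt/t$ over $[1,2]$. ∎

*Proof of Theorem 3.2(b).* The lower bound is (3.3) with $t=4$, since $\log_23<2$.

By the Hahn–Banach theorem and separability, $D$ is the decreasing intersection of sets $D_m=\{x:|\ell_j(x)|\le1,\ j\le m\}$. Orthonormalizing $\ell_1,\dots,\ell_m$ in $L^2(\gamma)$ gives a continuous linear map $S_m:E\to\mathbb R^{n_m}$ with $S_m\xi\sim\gamma_{n_m}$ and $D_m=S_m^{-1}Q_m$, where $Q_m$ is closed, symmetric and convex. On $H$, the map $S_m$ is a contraction, and its adjoint $S_m^*$ is an isometric right inverse.

Let $\Pi_m$ be the Euclidean projection onto $Q_m$, and put
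$$
R_m=S_m^*(S_m\xi-\Pi_mS_m\xi).
$$
This is an odd function of $\xi$, so it is centered. Moreover,
$$
\xi-R_m\in D_m,\qquad |R_m|=\operatorname{dist}(S_m\xi,Q_m)\le\operatorname{dist}_H(\xi,D).
$$
The sets of centered $R\in L^2(\gamma;H)$ with $\xi-R\in D_m$ are closed, convex and decreasing in $m$. A weak cluster point of $(R_m)$ lies in all of them, and hence satisfies the constraints in (3.1). Thus
$$
\Delta(D)\le\liminf_m\mathbb E\operatorname{dist}(S_m\xi,Q_m)^2\le\mathbb E\operatorname{dist}_H(\xi,D)^2\le\Delta(D),
$$
where the last inequality is immediate from (3.1). This proves the formula for $\Delta(D)$.

Applying the first of these inequalities to $2D$ and using Lemma 3.8 gives $\Delta(2D)\le\lim_md(D_m)=d(D)$. We use this for $D/4$, together with part (a) for $\lambda=2$:
$$
\kappa(D)\le1+4\Delta(D/2)\le1+4\,d(D/4).\qquad∎
$$

### 3.5. Hilbert norms and sharpness

For Hilbert balls, the radial dimension is within one of the Karhunen–Loève truncation dimension. The upper bound here uses only the device of [7].

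**Proposition 3.9.** *Let $E$ be a Hilbert space, and let $\mu_1\ge\mu_2\ge\cdots$ be the covariance eigenvalues of $\xi$. If $k$ is the least integer with $\sum_{j>k}\mu_j\le\varepsilon^2$, then $k\le\kappa(\varepsilon B)\le k+1$.*

*Proof.* Let $(\phi_j)$ be the Karhunen–Loève basis of $H$. In a $K$-dimensional decomposition, take the adjoint $L^*$ with respect to $H$. By Lemma 3.3, the numbers $|L^*\phi_j|^2$ are at most one and sum to at most $K$. Therefore
$$
\sum_j\mu_j=\mathbb E\|z\|^2+\mathbb E\sum_j\mu_j|L^*\phi_j|^2\le\varepsilon^2+\sum_{j\le K}\mu_j,
$$
and $K\ge k$.

Conversely, let $C=\operatorname{diag}(\mu_{k+1},\dots,\mu_{k+n})$. Run an $\eta$-walk with $|a_i|=\eta$ and $a_i\perp Cb_i$ for as long as possible. On every path,
$$
b_T^TCb_T=\operatorname{tr}\big(C(I-\Gamma_T)\big)\le\varepsilon^2,
$$
and $\Gamma_T$ has at most one eigenvalue that is at least $\eta^2$. By Lemma 3.5, a limit as $\eta\to0$ is a one-dimensional decomposition of $\sum_{k<j\le k+n}\zeta_j\phi_j$ with origins in $\varepsilon B$. Append the columns $\phi_1,\dots,\phi_k$, let $k+n\to\dim H$, and apply Lemma 3.7. ∎

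**Remark 3.10.** The dilation in Theorem 3.2(a) cannot be omitted. In $(\mathbb R^n,\gamma_n)$, let $D$ be the ball of radius $\sqrt{n-k}$ with $k=\lfloor\sqrt n\rfloor$. Proposition 3.9 gives $\kappa(D)\ge\lfloor\sqrt n\rfloor$. On the other hand, $\mathbb E(|\zeta|-\sqrt n)^2\le2$ and $\sqrt n-\sqrt{n-k}\le1$, so $\Delta(D)\le(1+\sqrt2)^2$.

The factor $(\lambda/(\lambda-1))^2$ has the best possible limit as $\lambda\to\infty$, since a subspace of codimension $k$ has $\kappa=\Delta=k$.

## 4. The resulting estimator

Take a decomposition of dimension $K\ge1$ with origins in $D$, and an independent $v$ uniform on $\mathbb S^{K-1}$. When $D$ lies in the feasible set, the classical SRD formula applies:
$$
\tilde\varphi(u)=F_K(\rho(u)),\qquad\rho(u)=\sup\{r\ge0:g(u,z+rLv)\le0\}.\tag{4.1}
$$
No entry distance is needed. We write $\tilde\varphi_N$ for the average of $N$ independent copies.

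### 4.1. Lipschitz continuity and gradients

**Assumption 4.1.** There are $\delta,\Lambda>0$ such that, for all $u,u'$ in a subset $U$ of a normed space:

1. $g(u,\cdot)$ is convex and continuous;
2. $g(u,x)\le-\delta$ for all $x\in D$;
3. $g(u',x)\le\Lambda\|u-u'\|$ whenever $g(u,x)\le0$.

**Proposition 4.2.** *Under Assumption 4.1, $\tilde\varphi(u)$ is unbiased, with variance at most $\varphi(u)(1-\varphi(u))$. Every sample function satisfies*
$$
|\tilde\varphi(u)-\tilde\varphi(u')|\le\sqrt{K/\pi}\;\frac\Lambda\delta\,\|u-u'\|.
$$
*If $U\subset\mathbb R^m$ is open, then $\tilde\varphi$ is almost surely differentiable at almost every $u$. At each such $u$,*
$$
\mathbb E\nabla\tilde\varphi_N(u)=\nabla\varphi(u),\qquad\mathbb E|\nabla\tilde\varphi_N(u)-\nabla\varphi(u)|^2\le\frac{K\Lambda^2}{\pi\delta^2N}.\tag{4.2}
$$

*Proof.* The variable $\tilde\varphi(u)$ is the conditional probability that $z+L\zeta$ is feasible, given $z$, $L$ and $v=\zeta/|\zeta|$. This proves the first claim.

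Put $h=\Lambda\|u-u'\|$ and $\theta=\delta/(\delta+h)$. If $g(u,z+rLv)\le0$, then
$$
g(u',z+\theta rLv)\le-(1-\theta)\delta+\theta h=0 .
$$
So $\rho(u')\ge\theta\rho(u)$, and
$$
\tilde\varphi(u)-\tilde\varphi(u')\le\log(1/\theta)\,\sup_{r>0}rf_K(r)\le\frac h\delta\sqrt{K/\pi}.
$$
Here the supremum is attained at $r=\sqrt K$, and we used Stirling's lower bound for the Gamma function. Exchanging $u$ and $u'$ gives the Lipschitz estimate. The remaining claims follow from the theorems of Rademacher and Fubini and from dominated convergence. ∎

The bound (4.2) does not depend on the number of constraints, which may be infinite.

### 4.2. Rare failures

A single decomposition is logarithmically efficient for all convex safe sets with the mean in their interior.

**Proposition 4.3.** *Let $D$ be bounded, and let $C\ne E$ be a closed convex neighborhood of zero. Put $q_t=\gamma(E\setminus tC)$. For large $t$, let $\tilde q_t$ be one minus the estimator (4.1) for the set $tC$. Then $\mathbb E\tilde q_t^{\,2}=q_t^{2-o(1)}$ as $t\to\infty$.*

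*Proof.* Let $r_C=\max\{r:rB_H\subset C\}\in(0,\infty)$, and choose $s$ with $D\subset sC$. For $t>s$, convexity gives $D+(t-s)r_CB_H\subset tC$. By Lemma 3.3, almost surely
$$
\tilde q_t\le1-F_K\big((t-s)r_C\big)=e^{-(1+o(1))t^2r_C^2/2}.
$$
For $r>r_C$, separate a point of $rB_H\setminus C$ from $C$. This gives a functional with $\ell\le1$ on $C$ and $\sigma(\ell)>1/r$. Letting $r\downarrow r_C$, we get $q_t\ge\mathbb P(G>tr_C)$ for a standard normal $G$. Hence $\tilde q_t\le q_t^{1-o(1)}$ with a deterministic $o(1)$. Since $\mathbb E\tilde q_t=q_t$, we conclude that $q_t^2\le\mathbb E\tilde q_t^{\,2}\le q_t^{2-o(1)}$. ∎

A fixed subspace does not have this property. Let $C=\{\ell\le1\}$ with $\sigma(\ell)=1$, and suppose that the remainder carries a fraction $\varrho\in(0,1)$ of the variance of $\ell$. By Jensen's inequality given the remainder, the second moment of the hiSRD failure estimator is at least the probability that two standard normal variables with correlation $\varrho$ both exceed $t$. That probability is $q_t^{2/(1+\varrho)+o(1)}$.

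### 4.3. An explicit sampler and its cost

If the dimension is allowed to be random, a small change to hiSRD confines the origins. Let $\xi=\sum_{k\le n}\zeta_k\phi_k$ be a discretized field, let zero be an interior point of $D$, and fix $1\le K_0\le n$. Start with $z=0$, and for $k=n,n-1,\dots,K_0+1$ proceed as follows.

1. Take a new scalar Brownian motion $W$. Let $\tau$ be the first time at which $z+W_t\phi_k\in\partial D$.
2. If $\tau>1$, replace $z$ by $z+W_1\phi_k$ and continue.
3. If $\tau\le1$, stop and return the origin $z+W_\tau\phi_k$, the dimension $K=k$, and $L=[\phi_1,\dots,\phi_{k-1},\sqrt{1-\tau}\,\phi_k]$.

If the loop finishes, return $z$, $K=K_0$ and $L=[\phi_1,\dots,\phi_{K_0}]$, as in hiSRD.

**Proposition 4.4.** *The output satisfies $z\in D$, and $z+L\zeta\sim\gamma$ when $\zeta$ is conditionally standard normal in $\mathbb R^K$. For $k\ge K_0$,*
$$
\mathbb P(K>k)\le2\,\mathbb P\Big(\sum_{j>k}\zeta_j\phi_j\notin\operatorname{int}D\Big).
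$$
*Proposition 4.2 remains valid, with $\mathbb EK$ in place of $K$ in (4.2).*

*Proof.* Concatenate Brownian motions along $\phi_n,\dots,\phi_1$, each run for unit time. This gives a continuous path $Z$ on $[0,n]$ with $Z_n\sim\gamma$. The output $z$ is the value of $Z$ at a stopping time. By the strong Markov property, $Z_n-z$ is conditionally distributed as $L\zeta$.

If $K>k$, the path meets $\partial D$ by time $n-k$. The increment $y=Z_{n-k}-z$ is then conditionally symmetric, and $z+y$ and $z-y$ cannot both lie in $\operatorname{int}D$. This proves the tail bound. The proof of Proposition 4.2 applies sample by sample. ∎

Suppose the mean square truncation error decays at some algebraic rate, uniformly in $n$. By the equivalence of Gaussian moments, all moments of $K$, and hence of the gradient, are then bounded uniformly in $n$.

If $D$ is given by $M$ affine constraints whose values on the modes are stored, each step takes $O(M)$ operations and one draw of a Brownian motion stopped in an interval. The total of $O(nM)$ operations is the order needed to evaluate the constraints on one sample of the expansion.

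## 5. Results for the control problem

**Proposition 5.1.** *For the field (1.2) in the supremum norm, $\kappa(\varepsilon B)\asymp\varepsilon^{-2/3}$ as $\varepsilon\to0$.*

*Proof.* By the maximum principle, $\|\xi\|=\|Y\|_\infty$, where
$$
Y(t)=\xi(0,t)=\sum_k\alpha_k\zeta_k\sin(k\pi t),\qquad\alpha_k\asymp k^{-2}.
$$
A $K$-dimensional decomposition of $\xi$ with origins in $\varepsilon B$ induces one of $Y$ with origins in the $\varepsilon$-ball of $L^2(0,1)$. Proposition 3.9 gives $\frac12\sum_{k>K}\alpha_k^2\le\varepsilon^2$, so $K\gtrsim\varepsilon^{-2/3}$. The upper bound follows from (3.2) and the small ball estimate in Appendix A. ∎

Suppose the mean state stays at distance at least $2\delta$ from its bounds for all $u\in U$. Then Assumption 4.1 holds with $D=\delta B$, where $\Lambda$ is the norm of the control-to-state map from $L^2$ to $L^\infty$. The undiscretized problem therefore has an unbiased SRD of dimension $O(\delta^{-2/3})$ whose sample functions are $O(\Lambda\delta^{-4/3})$-Lipschitz.

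## 6. Results for Gaussian processes

**Corollary 6.1.** *If $-\log\gamma(\varepsilon B)\asymp\varepsilon^{-a}$ as $\varepsilon\to0$, for some $a>0$, then $\kappa(\varepsilon B)\asymp\varepsilon^{-a}$.*

*Proof.* The upper bound is (3.2). By (3.3),
$$
\kappa(\varepsilon B)\log(t-1)\ge\log\gamma(t\varepsilon B)-\log\gamma(2\varepsilon B).
$$
For a sufficiently large fixed $t$, the right side is at least $c\,\varepsilon^{-a}$ for all small $\varepsilon$. ∎

For fractional Brownian motion on $[0,1]$ with Hurst index $h$, in the supremum norm, the hypothesis holds with $a=1/h$ [15]. Thus
$$
\kappa(\varepsilon B)\asymp\varepsilon^{-1/h}.
$$
By contrast, Kühn and Linde [12] proved that, in every series expansion of this process, the remainder after $K$ terms has root mean square supremum norm at least $cK^{-h}\sqrt{\log K}$. The median of a Gaussian norm is comparable to its root mean square. So with any fixed subspace, hiSRD needs
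$$
K\gtrsim\varepsilon^{-1/h}\big(\log(1/\varepsilon)\big)^{1/(2h)}
$$
to place even half of its origins in $\varepsilon B$.

For the squared exponential kernel with length scale $l$ and unit variance, the process on $[0,1]$ is
$$
\xi(t)=e^{-t^2/2l^2}\sum_{k\ge0}\zeta_k\frac{(t/l)^k}{\sqrt{k!}} .
$$
The Cauchy–Schwarz inequality gives $\|\xi\|_\infty^2\le2\sum_k(2/l^2)^k\zeta_k^2/k!$. The right side is a squared Hilbert norm of the coefficient sequence, so Proposition 3.9 yields
$$
\kappa(\varepsilon B)\le(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$
The same bound holds for every centered regression posterior, because conditioning decreases the covariance of the coefficients.

## 7. Conclusions

An unbiased SRD in infinite dimensions can keep every ray origin strictly feasible, provided the radial subspace is random. The dimension required is governed by the cost of moving the field into the set of allowed origins and, for symmetric sets, by the doubling exponent of the Gaussian measure. Confining the origins turns a gradient estimator of infinite variance into a bounded one.

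Two questions remain open. One is whether decompositions of optimal dimension can be sampled efficiently for general convex sets. The other is the best dependence on $\lambda$ in Theorem 3.2(a) as $\lambda\downarrow1$.

## Appendix A. The small ball estimate for Proposition 5.1

We show by a standard dyadic argument that $-\log\mathbb P(\|Y\|_\infty\le\varepsilon)\lesssim\varepsilon^{-2/3}$.

For $j\ge0$, let $Y_j$ be the part of $Y$ with frequencies $2^j\le k<2^{j+1}$. Its pointwise standard deviation is at most $C2^{-3j/2}$. Bernstein's inequality gives $\|Y_j'\|_\infty\le2^{j+1}\pi\|Y_j\|_\infty$. Hence $\|Y_j\|_\infty$ is at most twice the maximum of $|Y_j|$ over the grid of spacing $2^{-j-3}$.

Fix $J\ge0$, and set $\varepsilon_j=2^{-3J/2-|j-J|}$, so that $\sum_j\varepsilon_j\le3\cdot2^{-3J/2}$. Šidák's inequality [17] states that
$$
\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)
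$$
for every centered Gaussian vector $(X_i)$. Apply it on each grid and use the independence of the blocks. With $G$ standard normal,
$$
\begin{aligned}
-\log\mathbb P\big(\|Y\|_\infty\le3\cdot2^{-3J/2}\big)
&\le-\sum_{j\ge0}2^{j+3}\log\mathbb P\big(|G|\le c\,2^{3(j-J)/2-|j-J|}\big)\\
&\lesssim\sum_{j\le J}2^j(1+J-j)+\sum_{j>J}2^j\exp\big(-c'2^{j-J}\big)\ \lesssim\ 2^J .
\end{aligned}
$$
Taking the least $J$ with $3\cdot2^{-3J/2}\le\varepsilon$ proves the estimate. ∎
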